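\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Affine barriers for input-to-state stability\\ of time-varying control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the direct Lyapunov theorems of Heni, Mironchenko,
Wirth, Damak and Hammami. For an abstract time-varying control system with
continuous trajectories and the boundedness-implies-continuation property,
these state that a coercive Lyapunov function of the appropriate type implies
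local, global or integral input-to-state stability (the last for piecewise
continuous inputs). The proof compares the Lyapunov function with one straight
line and applies the Lyapunov inequality at one instant. It needs neither
invariant sublevel sets nor a comparison principle, and all stability
estimates are explicit.
\end{abstract}

\section*{Introduction}

Input-to-state stability (ISS) bounds the state of a control system by a
decaying function of the initial state plus a function of the size of the
input. Sontag introduced the notion in \cite{Son89} and showed there that, for
ordinary differential equations (ODEs), it follows from the existence of a
suitable Lyapunov function. The converse was obtained in \cite{SoW95}.
Integral input-to-state stability (iISS) originates in \cite{Son98} and was
characterized by Lyapunov functions in \cite{ASW00}. Time-varying ODEs were
treated in \cite{ELW00}, and time-invariant infinite-dimensional systems in
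\cite{DaM13}. Systematic accounts are given in \cite{Mir23,Mir23b}.

\medskip
\textbf{Time-varying infinite-dimensional systems.}
After the work \cite{Dam21} on semi-linear evolution equations, Heni,
Mironchenko, Wirth, Damak and Hammami proved direct Lyapunov theorems for
abstract time-varying systems with the boundedness-implies-continuation (BIC)
property. A coercive Lyapunov function in implication form yields ISS or local
ISS (LISS) \cite[Theorem 2.4]{HMW25}. For piecewise continuous inputs, one in
dissipative form yields iISS or ISS \cite[Theorem 2.6]{HMW25}.

Their proof of the first theorem has the two stages of \cite{Son89}. A family
of input-dependent sublevel sets is shown to be forward invariant. Then the
trajectory is estimated up to its entrance into this family, and the two
bounds are joined. Each stage needs a continuation argument. The decay
estimate is imported from a comparison principle for Dini differential
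inequalities, \cite[Proposition A.35]{Mir23}. Principles of this kind are
usually proved by modifying the decay rate and integrating a scalar ODE, see
\cite[Lemma 4.4]{LSW96}. For iISS, a second comparison principle and a
factorization lemma for positive definite functions are imported as well,
\cite[Propositions B.4.3 and B.1.14]{Mir23b}. The same scheme underlies recent
work: \cite[Theorem II.12]{BaM26} refers to it, and
\cite[Theorem 3.7]{CMW26} carries it out for output-to-state stability.

\medskip
\textbf{Contribution.}
We prove both theorems, under the hypotheses of \cite{HMW25}, without these
tools. Suppose that the Lyapunov function starts at or below a level $r$ and
exceeds a level $\varepsilon<r$ after time $\tau$. Its graph then has a last
contact with the line that descends from $r$ to $\varepsilon$ in that time.
If $\varepsilon$ is above the threshold set by the input, the Lyapunov
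inequality at the contact gives $\tau\mu(a)\le r$, where $\mu$ is the decay
rate and $a\in[\varepsilon,r]$ is the height of the contact. This bounds
$\varepsilon$ by an explicit $\KL$ function of $(r,\tau)$. Thus invariance and
decay are settled in one step, for the local and the global statement alike,
and BIC is used once, at the end. Adding the input integral to the line gives
iISS. The proofs use only elementary properties of continuous functions.

Several ingredients are classical. Last contact times are a standard device
for differential inequalities, see \cite{Wal70}. Bounding the time spent
between two levels by means of the least decay rate between them is familiar
from $\varepsilon$--$\delta$ proofs of uniform asymptotic stability, see
\cite{Hah67}. Subtracting the input integral, at the cost of a factor $2$,
goes back to \cite{ASW00}. The passage from dissipative to implication form is
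also standard, cf.\ \cite{SoW95,Dam21}. What we add is the choice of the
barrier \eqref{eq:line} together with the formula \eqref{eq:b}, which replace
both the two-stage argument and the comparison principles.

Section~\ref{sec:systems} fixes the class of systems and the stability
notions. Section~\ref{sec:lyap} contains the theorems and their proofs, and
Section~\ref{sec:concl} concludes. The constructions of Lyapunov functions for
linear and semi-linear equations in \cite{HMW25} are not revisited.

\medskip
\textbf{Notation.}
We write $\R_+=[0,\infty)$. In a normed space $X$, we let
$B_r=\{z\in X:\|z\|_X\le r\}$ and $B_\infty=X$. The space $PC(\R_+,U)$
consists of the bounded, right continuous, piecewise continuous maps
$\R_+\to U$ and carries the supremum norm. The comparison classes are as
follows.
\begin{itemize}
\item $\Pd$ contains the continuous $\gamma:\R_+\to\R_+$ that vanish exactly
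at $0$.
\item $\K$ contains the strictly increasing elements of $\Pd$, and $\Kinf$ the
unbounded elements of $\K$. For $\gamma\in\Kinf$ we put
$\gamma(\infty)=\infty$.
\item $\KL$ contains the continuous $\beta:\R_+^2\to\R_+$ such that
$\beta(\cdot,\tau)\in\K$ for each $\tau\ge0$, and $\beta(r,\cdot)$ decreases
strictly to $0$ for each $r>0$.
\end{itemize}

\section{Time-varying control systems}\label{sec:systems}

We work in the setting of \cite[Section 1]{HMW25}. Causality and shift
invariance of the input space are also postulated there. We omit these two
axioms, since they will not be used.

\begin{dfn}
Let $X$ be a normed space, $U$ a nonempty subset of a normed space, and $\Uc$
a normed space of functions $\R_+\to U$. A \emph{control system}
$\Sigma=(X,\Uc,\phi)$ assigns to each $(t_0,x_0,u)\in\R_+\times X\times\Uc$ a
time $t_m=t_m(t_0,x_0,u)\in(t_0,\infty]$ and a continuous \emph{trajectory}
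\[
x(\cdot)=\phi(\cdot,t_0,x_0,u):[t_0,t_m)\to X,\qquad x(t_0)=x_0,
\]
with the \emph{cocycle property}: for $t_0\le s\le t<t_m$, the value
$\phi(t,s,x(s),u)$ is defined and equals $x(t)$. The system has the \emph{BIC
property} if every trajectory with $t_m<\infty$ is unbounded.
\end{dfn}

Whenever $(t_0,x_0,u)$ is given, $x(\cdot)$ and $t_m$ have this meaning.

\begin{dfn}
$\Sigma$ is \emph{LISS} if there are $\rho_x,\rho_u>0$, $\beta\in\KL$ and
$\gamma\in\K$ such that, whenever $t_0\ge0$, $\|x_0\|_X\le\rho_x$ and
$\|u\|_\Uc\le\rho_u$, we have $t_m=\infty$ and
\[
\|x(t)\|_X\le\beta(\|x_0\|_X,t-t_0)+\gamma(\|u\|_\Uc),\qquad t\ge t_0.
\]
It is \emph{ISS} if this holds with $\rho_x=\rho_u=\infty$.
\end{dfn}

\begin{dfn}
Let $\Uc=PC(\R_+,U)$. Then $\Sigma$ is \emph{iISS} if there are
$\beta\in\KL$, $\alpha\in\Kinf$ and $\chi\in\K$ such that, for all
$(t_0,x_0,u)$, we have $t_m=\infty$ and
\[
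\|x(t)\|_X\le\beta(\|x_0\|_X,t-t_0)
+\alpha\Big(\int_{t_0}^t\chi(\|u(s)\|_U)\,ds\Big),\qquad t\ge t_0.
\]
\end{dfn}

\section{ISS Lyapunov functions}\label{sec:lyap}

Let $D\subset X$ be open and $V:\R_+\times D\to\R_+$ continuous. Its Lie
derivative for the input $u$ is
\[
\dot V_u(t,z):=\limsup_{h\to0^+}
\frac{V(t+h,\phi(t+h,t,z,u))-V(t,z)}{h}.
\]
We call $V$ \emph{coercive} if there are $\alpha_1,\alpha_2\in\Kinf$ with
\begin{equation}\label{eq:sandwich}
\alpha_1(\|z\|_X)\le V(t,z)\le\alpha_2(\|z\|_X),\qquad t\ge0,\ z\in D.
\end{equation}

\begin{dfn}\label{def:LF}
A continuous coercive $V$ is a \emph{coercive LISS Lyapunov function in
implication form} if there are $\kappa\in\K$, $\mu\in\Pd$ and $r_1,r_2>0$ such
that $B_{r_1}\subset D$ and
\begin{equation}\label{eq:impl}
\|z\|_X\ge\kappa(\|u\|_\Uc)\quad\Longrightarrow\quad
\dot V_u(t,z)\le-\mu(V(t,z))
\end{equation}
whenever $t\ge0$, $z\in B_{r_1}$ and $\|u\|_\Uc\le r_2$. When $D=X$ and
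$r_1=r_2=\infty$, we speak of a \emph{coercive ISS Lyapunov function in
implication form}.
\end{dfn}

The first lemma supplies the $\KL$ function for all our estimates.

\begin{lem}\label{lem:b}
For $\mu\in\Pd$, the function
\begin{equation}\label{eq:b}
b(r,\tau):=(1+r)\max_{0\le a\le r}\frac{a}{1+\tau\mu(a)},\qquad r,\tau\ge0,
\end{equation}
belongs to $\KL$, satisfies $b(r,0)\ge r$, and has the property
\begin{equation}\label{eq:bprop}
0\le a\le r\ \text{ and }\ \tau\mu(a)\le r
\quad\Longrightarrow\quad a\le b(r,\tau).
\end{equation}
\end{lem}

\begin{proof}
The last two claims and $b(0,\tau)=0$ are read off from \eqref{eq:b}. Writing
$a=\theta r$ gives a maximum of a jointly continuous function over
$\theta\in[0,1]$, so $b$ is continuous. For $r>0$ the maximum is positive and
nondecreasing in $r$, so $b$ increases strictly in $r$. The maximum is
attained at some $a>0$, where $\mu(a)>0$, so $b$ decreases strictly in $\tau$.
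Finally, for any $\delta\in(0,r)$ the maximum is at most
$\delta+r/(1+\tau\min_{[\delta,r]}\mu)$. Hence $b(r,\tau)\to0$ as
$\tau\to\infty$.
\end{proof}

The second lemma is the usual last contact argument. It allows for
trajectories that leave the domain of $V$.

\begin{lem}\label{lem:contact}
Let $V$ be continuous and satisfy \eqref{eq:sandwich}, and let
$x_0\in B_{r_1}\subset D$, where $r_1\in(0,\infty]$. Let $t\in(t_0,t_m)$, and
let $\ell:[t_0,t]\to[0,\alpha_1(r_1))$ be continuous, with right derivative
$\ell'$ on $[t_0,t)$. If
\[
V(t_0,x_0)\le\ell(t_0)\qquad\text{and}\qquad \ell(t)<\alpha_1(\|x(t)\|_X),
\]
then there is $s\in[t_0,t)$ with
\[
x(s)\in B_{r_1},\qquad V(s,x(s))=\ell(s),\qquad \dot V_u(s,x(s))\ge\ell'(s).
\]
\end{lem}

\begin{proof}
The times $s\in[t_0,t]$ at which $x(s)\in B_{r_1}$ and $V(s,x(s))\le\ell(s)$
form a closed set that contains $t_0$ but, by \eqref{eq:sandwich}, not $t$.
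Let $s$ be its largest element. Since
$\alpha_1(\|x(s)\|_X)\le\ell(s)<\alpha_1(r_1)$, we have $x(s+h)\in B_{r_1}$
for small $h>0$. For such $h$, maximality of $s$ gives
\[
V(s+h,x(s+h))>\ell(s+h).
\]
Letting $h\to0^+$ shows that $V(s,x(s))=\ell(s)$. Now subtract this equality,
divide by $h$, use $x(s+h)=\phi(s+h,s,x(s),u)$, and take the upper limit.
\end{proof}

We can now prove the main result, which is \cite[Theorem 2.4]{HMW25}.

\begin{thm}\label{thm:ISS}
A control system with the BIC property and a coercive (L)ISS Lyapunov function
in implication form is (L)ISS. More precisely, in the notation of
Definition~\ref{def:LF} and \eqref{eq:b}, let $t_0\ge0$ and
\begin{equation}\label{eq:data}
x_0\in B_{r_1},\quad \|u\|_\Uc\le r_2,\quad
r:=\alpha_2(\|x_0\|_X)<\alpha_1(r_1),\quad
c:=\alpha_2(\kappa(\|u\|_\Uc))<\alpha_1(r_1).
\end{equation}
Then $t_m=\infty$, and for all $t\ge t_0$
\begin{equation}\label{eq:est}
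\alpha_1(\|x(t)\|_X)\le\max\big\{c,\ \min\{r,b(r,t-t_0)\}\big\}.
\end{equation}
\end{thm}

\begin{proof}
At $t=t_0$, the estimate holds because $b(r,0)\ge r$. Suppose that it fails at
some $t\in(t_0,t_m)$, and put $\tau:=t-t_0$. By \eqref{eq:data} we can choose
$\varepsilon<\alpha_1(r_1)$ strictly between the two sides of \eqref{eq:est}.
Consider the line
\begin{equation}\label{eq:line}
\ell(s):=\varepsilon+d\,\frac{t-s}{\tau},\quad s\in[t_0,t],
\qquad\text{where } d:=\max\{r-\varepsilon,0\}.
\end{equation}
It runs from $\ell(t_0)=\max\{r,\varepsilon\}$ to $\ell(t)=\varepsilon$, so
Lemma~\ref{lem:contact} provides a contact time $s$. Put
$a:=V(s,x(s))=\ell(s)$. As $a\ge\varepsilon>c$, the upper bound in
\eqref{eq:sandwich} gives $\|x(s)\|_X>\kappa(\|u\|_\Uc)$. By \eqref{eq:impl},
\[
-d/\tau\le\dot V_u(s,x(s))\le-\mu(a)<0.
\]
Hence $d>0$, that is, $r>\varepsilon$. Therefore $a\le\ell(t_0)=r$ and
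$\tau\mu(a)\le d\le r$. Now \eqref{eq:bprop} yields
$a\le\min\{r,b(r,\tau)\}<\varepsilon$, which contradicts $a\ge\varepsilon$.

Thus \eqref{eq:est} holds on $[t_0,t_m)$. In particular, the trajectory is
bounded, and $t_m=\infty$ by BIC. The conditions \eqref{eq:data} hold for all
sufficiently small $\|x_0\|_X$ and $\|u\|_\Uc$, and for all $x_0$ and $u$ if
$r_1=r_2=\infty$. So $\Sigma$ is (L)ISS, with
$\beta(\rho,\tau):=\alpha_1^{-1}\big(b(\alpha_2(\rho),\tau)\big)$ and
$\gamma:=\alpha_1^{-1}\circ\alpha_2\circ\kappa$.
\end{proof}

We turn to Lyapunov functions in dissipative form.

\begin{dfn}
Let $\Uc=PC(\R_+,U)$. A continuous coercive $V:\R_+\times X\to\R_+$ is a
\emph{coercive iISS Lyapunov function} if there are $\eta\in\Pd$ and
$\chi\in\K$ with
\begin{equation}\label{eq:diss}
\dot V_u(t,z)\le-\eta(\|z\|_X)+\chi(\|u(t)\|_U),
\qquad t\ge0,\ z\in X,\ u\in\Uc.
\end{equation}
It is a \emph{coercive ISS Lyapunov function in dissipative form} if moreover
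\begin{equation}\label{eq:L}
L:=\liminf_{\rho\to\infty}\eta(\rho)\ge\lim_{\rho\to\infty}\chi(\rho),
\end{equation}
where infinite values are allowed.
\end{dfn}

The same line, shifted by the input integral, proves
\cite[Theorem 2.6]{HMW25}.

\begin{thm}\label{thm:iISS}
Let $\Sigma$ be a control system with $\Uc=PC(\R_+,U)$ and the BIC property.
If $\Sigma$ has a coercive iISS Lyapunov function, then it is iISS. If it has
a coercive ISS Lyapunov function in dissipative form, then it is also ISS.
\end{thm}

\begin{proof}
Define $\mu\in\Pd$ by
\[
\mu(a):=\min_{0\le\theta\le1}
\eta\big(\theta\alpha_1^{-1}(a)+(1-\theta)\alpha_2^{-1}(a)\big),
\]
and let $b$ be given by \eqref{eq:b}. By \eqref{eq:sandwich} we have
$\eta(\|z\|_X)\ge\mu(V(t,z))$. Fix $(t_0,x_0,u)$, and put
\[
r:=\alpha_2(\|x_0\|_X),\qquad G(t):=\int_{t_0}^t\chi(\|u(s)\|_U)\,ds.
\]
Since $u$ is right continuous, $G$ has the right derivative
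$\chi(\|u(t)\|_U)$ at every $t\ge t_0$. We claim that
\begin{equation}\label{eq:iest}
\alpha_1(\|x(t)\|_X)\le b(2r,t-t_0)+2G(t),\qquad t\in[t_0,t_m).
\end{equation}
This is clear at $t_0$. If it fails at $t=t_0+\tau>t_0$, choose $\varepsilon$
with
\[
b(2r,\tau)+G(t)<\varepsilon<\alpha_1(\|x(t)\|_X)-G(t).
\]
Take $\ell$ and $d$ from \eqref{eq:line}, and apply Lemma~\ref{lem:contact} to
$\ell+G$ with $r_1=\infty$. At the contact time $s$ we have
$a:=V(s,x(s))=\ell(s)+G(s)\ge\varepsilon>0$, and by \eqref{eq:diss}
\[
-d/\tau+\chi(\|u(s)\|_U)\le\dot V_u(s,x(s))\le-\mu(a)+\chi(\|u(s)\|_U).
\]
Again $0<\tau\mu(a)\le d\le r$. Hence $r>\varepsilon>G(t)$, and so
$a\le r+G(t)\le2r$. Now \eqref{eq:bprop} yields $a\le b(2r,\tau)<\varepsilon$,
a contradiction.

By \eqref{eq:iest} and $G(t)\le(t-t_0)\chi(\|u\|_\Uc)$, a trajectory with
$t_m<\infty$ would be bounded. So $t_m=\infty$ by BIC, and \eqref{eq:iest}
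gives the iISS estimate
\[
\|x(t)\|_X\le\alpha_1^{-1}\big(2b(2\alpha_2(\|x_0\|_X),t-t_0)\big)
+\alpha_1^{-1}\big(4G(t)\big).
\]

Assume now that \eqref{eq:L} holds. Since $\eta\in\Pd$ and $L>0$, the function
$\rho\mapsto\inf_{[\rho,\infty)}\eta$ is continuous, nondecreasing, positive
for $\rho>0$, and tends to $L$. Therefore
\[
\vartheta(\rho):=\frac{\rho}{1+\rho}\,\inf_{[\rho,\infty)}\eta
\]
is of class $\K$ and has range $[0,L)$. As $\chi$ increases strictly, its
values lie in $[0,L)$, so $\kappa:=\vartheta^{-1}\circ\chi\in\K$ is well
defined. If $\rho:=\|z\|_X\ge\kappa(\|u\|_\Uc)$, then
$\chi(\|u(t)\|_U)\le\vartheta(\rho)\le\frac{\rho}{1+\rho}\eta(\rho)$, and
\eqref{eq:diss} implies
\[
\dot V_u(t,z)\le-\frac{\eta(\rho)}{1+\rho}
\le-\frac{\mu(V(t,z))}{1+\alpha_1^{-1}(V(t,z))}.
\]
This is \eqref{eq:impl} with the decay rate $\mu/(1+\alpha_1^{-1})\in\Pd$ and
$r_1=r_2=\infty$. By Theorem~\ref{thm:ISS}, $\Sigma$ is ISS.
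\end{proof}

\begin{rem}
The gain $\alpha_1^{-1}\circ\alpha_2\circ\kappa$ in Theorem~\ref{thm:ISS} and
the term $2G(t)$ in \eqref{eq:iest} agree with those obtained in
\cite{HMW25}. The function $b$ is chosen for simplicity and does not give the
best decay rate. For $\mu(a)=a$, for instance, it equals $r(1+r)/(1+r\tau)$,
although an exponential bound is available. The statements of
\cite[Theorems 2.4 and 2.6]{HMW25} do not specify a rate.
\end{rem}

\section{Conclusion}\label{sec:concl}

For time-varying control systems with the BIC property, we have derived the
coercive direct Lyapunov theorems for LISS, ISS and, with piecewise continuous
inputs, iISS from one contact argument. The simplification comes from letting
the barrier depend on the time at which the state is estimated. A straight
line then suffices, and no scalar differential equation has to be solved.
Coercivity is needed to pass from the Lyapunov function to the norm of the
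state, so the argument does not cover non-coercive Lyapunov functions.

\end{document}
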